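\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{baseline}{Baseline}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\Vio}{\mathtt{Vio}}
\newcommand{\Pro}{\mathtt{Pro}}
\newcommand{\Deg}{\mathtt{Deg}}

\begin{document}

\title{A Short Performance Analysis for\\ Incentivized Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incentivized online learning (IOL) is a bandit problem in which a principal pays selfish agents to pull the arms. Wang, Gao, and Huang designed a mechanism for it and bounded the regret, the fairness violation, and the principal's deficit. This paper gives a short, self-contained proof of the three bounds, for the same mechanism and the same step-size. The fairness bound needs no probability, because an agent whose Lagrangian multiplier exceeds one is never hired. The other two bounds follow from a telescoping sum and one application of Hoeffding's inequality. With $N$ agents, the argument also lowers the violation bound by a factor of at least $\sqrt N$, and an example shows that the new bound is tight up to an additive $3N/2$.
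\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
A learner often has to act through other parties. A crowdsensing platform, for instance, learns which locations are valuable only by paying users to visit them. Wang, Gao, and Huang \cite{WGH} formalized this situation as \textbf{incentivized online learning (IOL)}. A principal faces $K$ arms with unknown mean rewards. It hires from $N$ agents, each with private costs and a limit on how often it may be used.

Their mechanism $\mathfrak A$ combines optimistic reward estimates, an auction, and one Lagrangian multiplier per agent. Their main theorem \cite[Theorem 2]{WGH} states that the regret, the fairness violation, and the principal's deficit over $T$ slots all grow at most like $\sqrt T$, up to a logarithmic factor. Our aim is to prove this theorem, with its explicit constants, as simply as possible.

\subsection{Analysis of the IOL Mechanism}
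The analysis has to control two things.

First, the multipliers form a random vector that is coupled to the learning process. The usual treatment finds a strictly feasible policy, shows that the norm of the vector drifts downward when it is large, and bounds an exponential moment. None of these steps is needed here. No pull is worth more than one, so an agent whose multiplier exceeds one stays idle, and its multiplier cannot rise further.

Second, estimation errors enter three times. Underestimates cause regret, overestimates cause regret, and overestimates inflate the payments. We bound all three by a single inequality.

\subsection{Main Results and Key Contributions}
\begin{itemize}
\item \textit{A Short Proof:} We derive the main theorem of \cite{WGH} from two elementary lemmas, one of which is deterministic. The whole argument is in Section \ref{sec:mainproof}. Hoeffding's inequality is the only concentration result that it uses.
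\item \textit{Sharper Bounds:} For step-size $\eta$, each agent exceeds its quota by at most $1+1/\eta$ slots, on every sample path. The additive constants in the regret and profit bounds also decrease.
\item \textit{Power of Crowd:} We also prove the truthfulness result of \cite{WGH}, and its large-crowd result under an explicit condition on the costs. An example shows that the latter result fails without some such condition.
\end{itemize}

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:model} and \ref{sec:mech} recall the model and the mechanism. Section \ref{sec:perf} states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:examples} gives three examples, and Section \ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
Our proof draws on two lines of research.

\subsection{Bandits with Long-Term Constraints}
Li \textit{et al.} in \cite{LLJ} combined upper confidence bounds \cite{ACF} with virtual queues, using the same index as $\mathfrak A$. Our regret proof follows their pattern of comparing with a stationary policy and summing confidence widths. The telescoping of squared multipliers is the standard step of drift-plus-penalty analysis \cite{Neely} and online gradient descent \cite{Zinkevich}. The auction is of Vickrey--Clarke--Groves (VCG) type \cite{Vickrey,Clarke,Groves}.

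\subsection{Bounds on Lagrangian Multipliers}
\subsubsection{Stochastic Bounds}
Yu \textit{et al.} in \cite{YNW} and Liu \textit{et al.} in \cite{POND,LLSY} bounded the multipliers by drift lemmas in the tradition of Hajek \cite{Hajek}. The proofs for \cite{WGH} are deferred to a technical report, which we have not been able to consult, and we know of no other proof. The violation bound in \cite{WGH} has the same form as that of \cite[Theorem 2]{POND}, including the slack parameter and the logarithmic term. This suggests that it was obtained by the drift method, and it is that method with which we compare.

\subsubsection{Deterministic Bounds}
It is well known that a multiplier stays bounded if the controller can decline to use the resource. Neely in \cite{Neely} used this idea for energy constraints, and Balseiro \textit{et al.} in \cite[Proposition 2]{BLM} used it for online allocation. Wu \textit{et al.} in \cite{WKS} recently gave a deterministic queue bound for bandit task assignment with capacities. We take the idea from this literature. Our contribution is to show that it applies to $\mathfrak A$ one agent at a time, that it beats the bound of \cite{WGH}, and that one estimation lemma then completes the theorem.

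\section{System Model}\label{sec:model}
The model is that of \cite{WGH}.

\subsection{Arms and Agents}
Slot $t\in\{1,\dots,T\}$ has a reward vector $\bm r^t\in[0,1]^K$ with unknown mean $\bar{\bm r}$. It also has a cost matrix $\bm c^t\in[c_{\min},1]^{N\times K}$, where $c_{\min}\ge0$. The sequences $(\bm r^t)$ and $(\bm c^t)$ are IID and independent of each other. Row $n$ of $\bm c^t$ is private to agent $n$. A reward is observed only after its arm is pulled.

An assignment is a matrix $\bm x\in\{0,1\}^{N\times K}$ whose row and column sums
\[
f_n(\bm x)\triangleq\sum_k x_{n,k},\qquad z_k(\bm x)\triangleq\sum_n x_{n,k}
\]
are all at most one. Let $\mathcal X$ be the set of assignments.

\subsection{Participation and Fairness}
In slot $t$ the principal proposes an assignment $\hat{\bm x}^t$ and payments $\hat y_n^t$. Agent $n$ earns $\hat y_n^t-\sum_kc_{n,k}^t\hat x_{n,k}^t$ by following the proposal, and zero by declining. As in \cite{WGH}, incentives are evaluated slot by slot. An indifferent agent bids truthfully and follows. Theorem \ref{thm:truth} shows that all agents then follow, so we define the performance measures for that case.

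Agent $n$ has a utilization limit $\phi_n\in[0,1]$. We write
\begin{gather*}
\Phi\triangleq\sum_n\phi_n,\quad \phi_{\min}\triangleq\min_n\phi_n,\quad \Theta\triangleq\min(K+\Phi,N),\\
g_n^t\triangleq f_n(\hat{\bm x}^t)-\phi_n,\qquad \bm z^t\triangleq\bm z(\hat{\bm x}^t).
\end{gather*}
The principal's profit and the fairness violation are
\begin{align*}
\Pro(T)&\triangleq\E\sum_{t=1}^T\Big(\bm r^t\cdot\bm z^t-\sum_n\hat y_n^t\Big),\\
\Vio(T)&\triangleq\sum_n\E\Big(\sum_{t=1}^Tg_n^t\Big)^+ .
\end{align*}

\subsection{Efficiency}
Let $s^t(\bm x)\triangleq\sum_{n,k}(\bar r_k-c_{n,k}^t)x_{n,k}$. Since $\hat{\bm x}^t$ is independent of $\bm r^t$, the expected social welfare in slot $t$ is $\E s^t(\hat{\bm x}^t)$. It is compared with two baselines.

\begin{baseline}\label{base:1}
A policy $\bm x(\cdot)$ maps each cost matrix to a possibly random assignment. It is feasible if $\E f_n(\bm x(\bm c^1))\le\phi_n$ for all $n$. The value $S^*$ is the supremum of $\E s^1(\bm x(\bm c^1))$ over feasible policies.
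\end{baseline}

Allowing randomization can only raise $S^*$, so our regret bound also holds against deterministic policies.

\begin{baseline}\label{base:2}
The value $S^\dag$ is the maximum of $\sum_k(\bar r_k-c_{\min})p_k$ over $\bm p\in[0,1]^K$ with $\sum_kp_k\le\Phi$.
\end{baseline}

The regret and the degradation are
\begin{align*}
\Reg(T)&\triangleq TS^*-\sum_{t=1}^T\E s^t(\hat{\bm x}^t),\\
\Deg(T)&\triangleq \Reg(T)+T(S^\dag-S^*).
\end{align*}

\section{Mechanism Design}\label{sec:mech}
We now restate mechanism $\mathfrak A$. It starts from the multipliers $\bm\lambda^1=\bm0$ and has a step-size $\eta>0$.

\subsection{Estimated Reward}
Let $H_k^t$ count the pulls of arm $k$ in the first $t$ slots, and let $\tilde r_k^t$ be the average of the rewards observed in them. The estimate is $\hat r_k^t=1$ if $H_k^{t-1}=0$, and otherwise
\[
\hat r_k^t=\min\bigg(\tilde r_k^{t-1}+\sqrt{\frac{3\ln t}{2H_k^{t-1}}},\ 1\bigg).
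\]

\subsection{Assignment and Multipliers}
The agents submit bids $\hat c_{n,k}^t\ge0$. The assignment $\hat{\bm x}^t$ maximizes
\[
W^t(\bm x)\triangleq\sum_{n,k}\big(\hat r_k^t-\hat c_{n,k}^t-\lambda_n^t\big)x_{n,k}
\]
over $\mathcal X$, with ties broken by any rule that uses only the information then available. The Lagrangian of \cite{WGH} is $W^t+\bm\lambda^t\cdot\bm\phi$, and the added constant affects neither assignments nor payments. The multipliers are updated by
\begin{equation}\label{eq:update}
\lambda_n^{t+1}=\big(\lambda_n^t+\eta g_n^t\big)^+ .
\end{equation}

\subsection{Payment}
Let $W_{-n}^t$ be the sum defining $W^t$ with row $n$ omitted. Agent $n$ is offered
\begin{equation}\label{eq:pay}
\hat y_n^t=\sum_k(\hat r_k^t-\lambda_n^t)\hat x_{n,k}^t-\Big[\max_{\mathcal X}W_{-n}^t-W_{-n}^t(\hat{\bm x}^t)\Big].
\end{equation}

\section{Performance Analysis}\label{sec:perf}

\subsection{Performance of IOL Mechanism $\mathfrak A$}
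\subsubsection{Instantaneous Performance}
The first result is \cite[Theorem 1]{WGH}.

\begin{theorem}\label{thm:truth}
In each slot, whatever the others bid, an agent maximizes its payoff by bidding its true costs and following the proposal. This payoff is non-negative.
\end{theorem}

\subsubsection{Long-term Performance}
For the main theorem, define
\begin{align*}
R&\triangleq\sqrt{6K\big(T\Phi+\Vio(T)\big)\ln T},\\
\Xi(\delta)&\triangleq\frac{3\sqrt N\Theta^2}{\phi_{\min}-\delta}\ln\Big(\frac{2\Theta}{\phi_{\min}-\delta}\Big)+\frac{3\sqrt N\Theta}{2\delta}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $\eta=\big(4K+2\sqrt{6KT\Phi\ln T}\big)/(T\Theta)$. Then
\begin{subequations}
\begin{align}
\Reg(T)&\le 4K+3R,\label{eq:reg}\\
\Vio(T)&\le N(1+1/\eta),\label{eq:vio}\\
\Pro(T)&\ge-2K-2R.\label{eq:pro}
\end{align}
\end{subequations}
Moreover, for every $\delta\in(0,\phi_{\min})$,
\begin{equation}\label{eq:oldvio}
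\Vio(T)\le\Xi(\delta)+\frac{\Theta^2}{4\delta}\sqrt{\frac{NT}{K\Phi}}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 2]{WGH} and strengthens it in two ways:
\begin{itemize}
\item First, the regret and profit bounds there are \eqref{eq:reg} with $6K$ in place of $4K$, and \eqref{eq:pro} with $5K/2$ in place of $2K$.
\item Second, the violation bound there is \eqref{eq:oldvio}. For $T\ge2$, the bound \eqref{eq:vio} is smaller by a factor of at least $\sqrt N$. It also holds when $\phi_{\min}=0$.
\end{itemize}

\subsection{Power of Crowd}
The remaining results of \cite{WGH} concern homogeneous agents.

\begin{definition}
In the system $\mathcal H(\alpha,N)$, every $\phi_n$ equals $\alpha/N$, and the rows of the cost matrix are IID. The system is $\rho$-regular, for $\rho>0$, if
\[
\Pr(c_{n,k}^t\le c_{\min}+v)\ge\rho v
\]
for all $k$ and all $v\in[0,1-c_{\min}]$.
\end{definition}

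Regularity holds, for example, if each cost has density at least $\rho$ on $[c_{\min},1]$.

\begin{theorem}\label{thm:deg}
In $\mathcal H(\alpha,N)$ there is a finite $\epsilon>0$ such that
\[
\Deg(T)\le\Reg(T)+\frac{\alpha\epsilon T}{N+1}.
\]
If the system is $\rho$-regular, one may take $\epsilon=K/\rho$.
\end{theorem}

The first assertion is \cite[Theorem 3]{WGH}, but it is useful only when $\epsilon$ does not depend on $N$. That paper alludes to a mild condition without stating one. Regularity is such a condition.

\begin{corollary}\label{cor:crowd}
Fix $K$, $\alpha$, $\rho$, and $\beta\in(0,\frac12)$. In a $\rho$-regular system with $N=\lfloor\alpha^{1/3}T^\beta\rfloor$ and the step-size of Theorem \ref{thm:main}, as $T\to\infty$,
\begin{gather*}
\Deg(T)\le O(T^{1-\beta}),\qquad \Vio(T)\le O(T^{1/2+\beta}),\\
\max\{\Reg(T),-\Pro(T)\}\le O(\sqrt{T\ln T}).
\end{gather*}
\end{corollary}

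For comparison, \cite[Corollary 1]{WGH} requires $\beta<\frac13$ and has violation $O(T^{1/2+3\beta/2})$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:truth}}
This is the VCG argument. Fix the other bids, and let $W$ be $W^t$ computed with the true costs of agent $n$. Suppose that its bid leads to the assignment $\bm x$. By \eqref{eq:pay}, following pays $W(\bm x)-\max W_{-n}^t$. The second term does not depend on its bid, and a truthful bid makes $\bm x$ maximize the first. Clearing row $n$ of a maximizer of $W_{-n}^t$ shows that $\max W\ge\max W_{-n}^t$. So truthful bidding and following is also at least as good as declining. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
The first lemma concerns the multipliers and is deterministic.

\begin{lemma}\label{lem:mult}
On every sample path and for every agent $n$,
\[
\sum_{t=1}^Tg_n^t\le1+\frac1\eta,\qquad-\sum_{t=1}^T\bm\lambda^t\cdot\bm g^t\le\frac{\eta\Theta T}2 .
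\]
\end{lemma}

\begin{proof}
If $\lambda_n^t>1$, all the weights of $W^t$ in row $n$ are negative. Agent $n$ is then idle, and $\lambda_n^{t+1}\le\lambda_n^t$. If $\lambda_n^t\le1$, then $\lambda_n^{t+1}\le1+\eta$. Hence $\lambda_n^t\le1+\eta$ for all $t$. Summing $\eta g_n^t\le\lambda_n^{t+1}-\lambda_n^t$ gives the first claim.

Each $|g_n^t|$ is at most one, and at most $K$ agents are hired. So $\|\bm g^t\|^2\le\sum_n|g_n^t|\le\min(N,K+\Phi)=\Theta$, and \eqref{eq:update} gives
\[
\|\bm\lambda^{t+1}\|^2-\|\bm\lambda^t\|^2\le2\eta\,\bm\lambda^t\cdot\bm g^t+\eta^2\Theta .
\]
The left sides sum to $\|\bm\lambda^{T+1}\|^2\ge0$, which gives the second claim.
\end{proof}

The second lemma concerns the estimates. It uses Hoeffding's inequality \cite{Hoeffding}: the average of $h$ IID variables in $[0,1]$ differs from its mean by more than $a$ with probability at most $2e^{-2ha^2}$.

\begin{lemma}\label{lem:est}
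For any random vectors $\bm u^1,\dots,\bm u^T\in\{0,1\}^K$,
\[
\E\sum_{t=1}^T(\hat{\bm r}^t-\bar{\bm r})\cdot(\bm z^t-\bm u^t)\le2K+2R .
\]
\end{lemma}

\begin{proof}
Fix an arm $k$. Each pull is decided before its reward is drawn, so the successive observations of the arm are the first terms of an IID sequence with mean $\bar r_k$. Call slot $t$ \emph{bad} if, for some $1\le h<t$, the average of the first $h$ terms differs from $\bar r_k$ by more than $\sqrt{3\ln t/(2h)}$. By Hoeffding's inequality, the expected number of bad slots is at most
\[
\sum_{t\ge2}\frac{2(t-1)}{t^3}\le\sum_{t\ge2}\frac2{t(t+1)}=1 .
\]

Put $w(0)=1$ and $w(h)=\sqrt{6\ln T/h}$ for $h\ge1$. In a slot that is not bad, $0\le\hat r_k^t-\bar r_k\le w(H_k^{t-1})$. Thus in every slot
\[
(\hat r_k^t-\bar r_k)(z_k^t-u_k^t)\le\mathbf 1\{t\text{ is bad}\}+z_k^t\,w(H_k^{t-1}),
\]
because both factors on the left lie in $[-1,1]$. The counter rises by one at each pull, so
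\[
\sum_{t=1}^Tz_k^t\,w(H_k^{t-1})=\sum_{h<H_k^T}w(h)\le1+2\sqrt{6H_k^T\ln T}.
\]

Now take expectations and sum over $k$. The total number of pulls is $\sum_kH_k^T=T\Phi+\sum_{n,t}g_n^t$. By Cauchy--Schwarz,
\[
\E\sum_k\sqrt{H_k^T}\le\sqrt{K\big(T\Phi+\Vio(T)\big)},
\]
and the lemma follows.
\end{proof}

\subsubsection{Fairness}
The first claim of Lemma \ref{lem:mult} gives \eqref{eq:vio}.

\subsubsection{Profit}
Both $\lambda_n^t$ and the bracket in \eqref{eq:pay} are non-negative, so $\sum_n\hat y_n^t\le\hat{\bm r}^t\cdot\bm z^t$. The expected reward is $\E[\bar{\bm r}\cdot\bm z^t]$. Lemma \ref{lem:est} with $\bm u^t=\bm0$ therefore gives \eqref{eq:pro}.

\subsubsection{Regret}
Fix a feasible policy, and let $\bm x^t$ be its assignment for $\bm c^t$, drawn with fresh randomness. The bids are truthful, so
\[
W^t(\bm x)=s^t(\bm x)+(\hat{\bm r}^t-\bar{\bm r})\cdot\bm z(\bm x)-\bm\lambda^t\cdot\bm f(\bm x).
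\]
The inequality $W^t(\bm x^t)\le W^t(\hat{\bm x}^t)$ thus reads
\begin{align*}
s^t(\bm x^t)-s^t(\hat{\bm x}^t)\le{}&(\hat{\bm r}^t-\bar{\bm r})\cdot\big(\bm z^t-\bm z(\bm x^t)\big)-\bm\lambda^t\cdot\bm g^t\\
&+\bm\lambda^t\cdot\big(\bm f(\bm x^t)-\bm\phi\big).
\end{align*}
The last term has non-positive expectation, since the policy is feasible and $\bm\lambda^t\ge\bm0$ is independent of $\bm x^t$. Sum over $t$, apply Lemmas \ref{lem:est} and \ref{lem:mult} to the other two terms, and take the supremum over policies. This yields
\[
\Reg(T)\le2K+2R+\eta\Theta T/2 .
\]
Since $\eta\Theta T/2=2K+\sqrt{6KT\Phi\ln T}\le2K+R$, we obtain \eqref{eq:reg}.

\subsubsection{The Original Violation Bound}
We have $N\delta<N\phi_{\min}\le\Phi\le\Theta$. Hence the logarithm in $\Xi(\delta)$ is positive, and $N\le\Theta/\delta\le\Xi(\delta)/\sqrt N$. This settles $T=1$, where $\Vio(1)\le N$. For $T\ge2$ we have $6\ln T>4$, so $1/\eta\le\frac\Theta4\sqrt{T/(K\Phi)}$ and
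\[
N+\frac N\eta\le\frac1{\sqrt N}\bigg(\Xi(\delta)+\frac{\Theta^2}{4\delta}\sqrt{\frac{NT}{K\Phi}}\bigg).
\]
Together with \eqref{eq:vio}, this proves \eqref{eq:oldvio}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:deg} and Corollary \ref{cor:crowd}}
We must show that $S^\dag-S^*\le\alpha\epsilon/(N+1)$. Since $S^*\ge0$ and $S^\dag\le\alpha(1-c_{\min})$, the value $\epsilon=N+1$ always works.

Now assume regularity, which implies $1-c_{\min}\le1/\rho$. Let $m=\lfloor N/K\rfloor$, so that $m+1\ge(N+1)/K$. It suffices to prove
\begin{equation}\label{eq:gap}
S^\dag-S^*\le\frac{\alpha}{\rho(m+1)} .
\end{equation}
For $m=0$ this follows from $S^\dag\le\alpha/\rho$.

For $m\ge1$, let $\bm p$ attain $S^\dag$, and draw $K$ disjoint groups of $m$ agents uniformly at random. With probability $p_k$, independently of the costs, give arm $k$ to its cheapest agent in group $k$, breaking ties at random. By symmetry each agent is used with probability $\sum_kp_k/N\le\alpha/N$, so this policy is feasible. The expected cost of a pull exceeds $c_{\min}$ by at most
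\[
\int_0^{1/\rho}(1-\rho v)^m\,dv=\frac1{\rho(m+1)} .
\]
Since $\sum_kp_k\le\alpha$, this proves \eqref{eq:gap}.

In the corollary, $\Phi=\alpha$ and $\Theta\le K+\alpha$, so $1/\eta=O(\sqrt T)$. Then \eqref{eq:vio} gives $\Vio(T)=O(T^{1/2+\beta})=o(T)$, and hence $R=O(\sqrt{T\ln T})$. The other bounds follow from \eqref{eq:reg}, \eqref{eq:pro}, and Theorem \ref{thm:deg}, because $1-\beta>\frac12$. \hfill$\square$

\section{Illustrative Examples}\label{sec:examples}
Three examples show the limits of these results.

\subsection{Fairness Violation}
Let $N=K$ and $\phi_n=\frac12$, with all rewards one and all costs zero. The prescribed step-size satisfies $\eta T\ge4$. Take $T$ large enough that $\eta\le2$.

All estimates equal one, so every agent with $\lambda_n^t<1$ is hired. Its multiplier rises by $\eta/2$ per slot until it reaches one, and afterwards stays at least $1-\eta/2$. The positive part in \eqref{eq:update} is never needed, so $\sum_tg_n^t=\lambda_n^{T+1}/\eta$. Therefore $\Vio(T)\ge N(1/\eta-\frac12)$, which is within $3N/2$ of \eqref{eq:vio}.

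\subsection{Principal's Profit}
Let $N=K=\phi_1=1$, with constant reward $\frac12$ and cost zero. The multiplier stays at zero, and the agent is hired in every slot at the price $\hat r_1^t$. In slot $t\ge2$ the principal loses
\[
\min\bigg(\frac12,\ \sqrt{\frac{3\ln t}{2(t-1)}}\bigg).
\]
The total deficit has order $\sqrt{T\ln T}$, which matches \eqref{eq:pro}. So the theorem guarantees $\liminf\Pro(T)/T\ge0$. It does not guarantee $\lim\Pro(T)\ge0$, as the discussion after \cite[Theorem 2]{WGH} asserts.

\subsection{Cost Regularity}
Let $K=\alpha=1$ and $c_{\min}=0$, with constant reward one and $\Pr(c_{n,1}^t\le v)=v^2$. Then $S^\dag=1$, while the welfare of any mechanism in slot $t$ is at most $1-\min_nc_{n,1}^t$. We have
\[
\E\min_nc_{n,1}^t=\int_0^1(1-v^2)^Ndv\ge\frac2{3\sqrt N},
\]
by integrating $(1-v^2)^N\ge1-Nv^2$ over $[0,1/\sqrt N]$. For $N=\lfloor T^\beta\rfloor$ this gives $\Deg(T)\ge\frac23T^{1-\beta/2}$. The rate $T^{1-\beta}$ in \cite[Corollary 1]{WGH} therefore requires an assumption on the costs.

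\section{Conclusions and Future Works}\label{sec:conclusion}
The long-term guarantees of the IOL mechanism follow from two facts. Each multiplier is at most $1+\eta$, and each arm has at most one bad slot in expectation. These facts give the theorem of Wang, Gao, and Huang with smaller constants and a pathwise fairness bound.

Two questions remain. First, truthfulness is proved here, as in \cite{WGH}, one slot at a time. Forward-looking agents can manipulate the multipliers of primal-dual methods \cite{DGJ}, and it would be useful to handle such agents when rewards must also be learned. Second, one could ask for a payment rule that avoids the growing deficit of Section \ref{sec:examples}.

\begin{thebibliography}{99}
\bibitem{WGH} Z. Wang, L. Gao, and J. Huang, ``Socially-optimal mechanism design for incentivized online learning,'' arXiv:2112.14338, 2021.
\bibitem{LLJ} F. Li, J. Liu, and B. Ji, ``Combinatorial sleeping bandits with fairness constraints,'' arXiv:1901.04891, 2019.
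\bibitem{ACF} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol. 47, 2002.
\bibitem{Neely} M. J. Neely, ``Energy optimal control for time-varying wireless networks,'' \emph{IEEE Trans. Information Theory}, vol. 52, 2006.
\bibitem{Zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{Vickrey} W. Vickrey, ``Counterspeculation, auctions, and competitive sealed tenders,'' \emph{Journal of Finance}, vol. 16, 1961.
\bibitem{Clarke} E. H. Clarke, ``Multipart pricing of public goods,'' \emph{Public Choice}, vol. 11, 1971.
\bibitem{Groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol. 41, 1973.
\bibitem{YNW} H. Yu, M. J. Neely, and X. Wei, ``Online convex optimization with stochastic constraints,'' arXiv:1708.03741, 2017.
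\bibitem{POND} X. Liu, B. Li, P. Shi, and L. Ying, ``POND: Pessimistic-optimistic online dispatching,'' arXiv:2010.09995, 2020.
\bibitem{LLSY} X. Liu, B. Li, P. Shi, and L. Ying, ``An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints,'' arXiv:2102.05295, 2021.
\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol. 14, 1982.
\bibitem{BLM} S. Balseiro, H. Lu, and V. Mirrokni, ``The best of many worlds: Dual mirror descent for online allocation problems,'' arXiv:2011.10124, 2020.
\bibitem{WKS} S. Wu, S. Kher, and P. Smyth, ``Learning to assign prediction tasks to agents with capacity constraints,'' arXiv:2605.27999, 2026.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. American Statistical Association}, vol. 58, 1963.
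\bibitem{DGJ} Y. Dai, N. Golrezaei, and P. Jaillet, ``Efficiency, feasibility, and incentive-awareness in constrained online resource allocation,'' arXiv:2507.09473, 2025.
\end{thebibliography}

\end{document}
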